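\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Matthew Effect under Strategic Search:\\
With One Solution, Only a Majority Makes It Inevitable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a computation contest, players with different computational powers search a
common set of candidates, and the first to find a solution wins. Zeng and Zuo
showed that under independent random search orders, larger players win more per
unit of power (the Matthew effect). We let the players choose their orders, in a
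model with a continuum of publicly labeled candidates, and ask whether the effect
survives in Nash equilibrium.

Suppose there is one solution, drawn from any prior density that ignores the
labels. Then an equilibrium with exactly proportional winning probabilities
exists if and only if no player has more than half of the power. Under the
uniform prior and suitable powers, other equilibria reverse the effect. In every
equilibrium each player wins between half and twice her share, and both
constants are sharp. With two or more uniformly placed solutions and at least
three players, in contrast, random search is the only smooth equilibrium. Here
smooth means that all players work at full speed, with nonrandom search
intensities that are bounded and continuous in time.
\end{abstract}

\section{Introduction}\label{sec:intro}

A computation contest is a race through a large set of candidates, a few of which
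solve a given problem. Each player tests candidates at her own speed, and the
whole reward goes to whoever tests a solution first. Competing screens of one
library of molecules are an example, as are competing searches of one key space.

It is tempting to assume that a player with a tenth of the computational power
wins a tenth of the time. \citet{zeng2019} showed that this is false when the
players go through the candidates in independent, uniformly random orders. A
player never repeats her own tests, but she does repeat those of her rivals, so a
large player wastes a smaller part of her work. Her winning probability per unit
of power is therefore higher. They call this the \emph{Matthew effect}, and they
show that it fades as the number of solutions grows.

The random order, however, is an assumption about behavior. Nothing stops a player
from concentrating on part of the set, or from going first where she expects a
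rival to go next. This raises a question: \emph{is the Matthew effect a property
of the contest, or only of one way to play it?}

Random search is a Nash equilibrium, but with a single solution it need not be the
only one. Suppose that the set is cut into territories, each searched in random
order by exactly two players. Nobody can afford to postpone her territory, because
her partner is in it. Nobody wants to enter another territory, because she would
face two rivals there instead of one. If no player has a majority, the territories
can be sized so that all finish together, and then every unit of power earns the
same. Table~\ref{tab:example} shows this equilibrium next to random search and a
third equilibrium that favors the smallest player.

\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Computational power & 0.1 & 0.2 & 0.3 & 0.4\\
\midrule
Random search \citep{zeng2019} & 0.081 & 0.174 & 0.289 & 0.456\\
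Paired search (Theorem~\ref{thm:threshold}) & 0.100 & 0.200 & 0.300 & 0.400\\
Tilted paired search (Theorem~\ref{thm:reverse}) & 0.149 & 0.200 & 0.300 & 0.351\\
\bottomrule
\end{tabular}
\caption{Winning probabilities in three equilibria of one contest with a single,
uniformly placed solution.}\label{tab:example}
\end{table}

A second solution changes the incentives. A player who overlooks a solution may
now still win through another one, provided her rivals do not find the overlooked
one first. She therefore prefers to test the candidates that her rivals are about
to reach. We show that this motive destroys every smooth equilibrium other than
random search.

\subsection{Our contribution}

All results concern the continuum model of Section~\ref{sec:prelim}. Powers $x_i$
sum to $1$, $p_i$ is the winning probability of player $i$, $e_i=p_i/x_i$ is her
\emph{efficiency}, and $n$ is the number of solutions.
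\begin{itemize}
\item For $n=1$ and any prior, an equilibrium with $p_i=x_i$ for all $i$ exists if
and only if no power exceeds $1/2$. If a player has power $x>1/2$, her least
equilibrium winning probability is exactly $(3x-1)/(2x)$, whatever the prior and
however the remaining power is divided (Theorem~\ref{thm:threshold}).

\item For $n=1$, the uniform prior and no majority, take any two players whose
joint power is at most $1/2$. Some equilibrium gives the first more than her
share, the second less, and everyone else exactly her share
(Theorem~\ref{thm:reverse}).

\item For any $n$ and any prior, equilibrium efficiencies satisfy $e_i\ge1/2$ and
the triangle inequality $e_i\le e_j+e_k$ for $j\ne k$. Moreover $e_i\le2$ if
$n=1$, if the prior is uniform, or if there is no majority. The constants $1/2$
and $2$ are sharp for $n=1$ (Theorem~\ref{thm:two}).

\item For $n\ge2$, the uniform prior and at least three players, random search is
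the only smooth equilibrium (Theorem~\ref{thm:rigid}). Within that class, the
behavior assumed by Zeng and Zuo is forced. We do not know whether smoothness can
be dropped. If there is no majority, paired search remains exactly proportional,
and player $i$ gains at most $x_i^3/n$ by deviating from it
(Theorem~\ref{thm:approx}).
\end{itemize}

\subsection{Related work}

The contest is that of \citet{zeng2019}, whose players choose pools but not search
orders. \citet{fershtman1997} let players choose both a costly search capacity and
an order in which to look for a single prize. In their equilibria the capacities
are equal and the search is completely random. \citet{matros2016} study
duplication between two rivals who choose how much to search in each period.

With an arbitrary prior, two players of equal speed play the ranking duel of
\citet{immorlica2011}. The closest multiplayer work is by \citet{korman2019}, who
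consider searchers of equal speed and one treasure. They show that the
water-filling algorithm of \citet{fraigniaud2019} is a symmetric equilibrium when
ties pay nothing, and they determine the price of anarchy for the group's success
probability. We use the two-searcher version of that algorithm as a building
block. Our question is how the prize is divided among unequal players, over all
equilibria.

Several other ingredients are borrowed. Equilibria in which only two of many
players are active are familiar from the all-pay auction \citep{baye1996}. The
expression $(3x-1)/(2x)$, and the weaker side's strategy of copying the stronger
with some probability, come from the two-player General Lotto game
\citep{sahuguet2006,hart2008}. For the multiplayer General Lotto game with unequal
budgets, \citet{liu2024} prove existence, characterize the equilibria on one
battlefield, and exhibit multiple equilibria on several. A Lotto player has one
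budget, whereas a searcher has a budget constraint at every time. We allocate
territories by the wrap-around rule of \citet{mcnaughton1959}. To our knowledge,
the majority threshold, the reversal, the triangle inequality and the uniqueness
theorem for several solutions are new.

\section{Preliminaries}\label{sec:prelim}

There are $m\ge2$ players with powers $0<x_1\le\dots\le x_m$ and $\sum_ix_i=1$.
Player $m$ has a \emph{majority} if $x_m>1/2$. Like \citet{zeng2019}, we replace a
large finite set of candidates by a continuum:
\begin{itemize}
\item The candidate set is $V=[0,1)^2$ with Lebesgue measure. The second
coordinate of a candidate is its public \emph{label}.
\item The $n$ solutions are drawn independently from a density $w>0$, the
\emph{prior}, which depends only on the first coordinate.
\end{itemize}
The label can be thought of as a public hash of the candidate. It allows $V$ to be
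cut into parts that all resemble the whole. The setting of Zeng and Zuo is the
\emph{uniform prior} $w\equiv1$, for which labels are no extra assumption.

\begin{definition}[Plan]
A \emph{plan} for power $x$ assigns to each $v\in V$, measurably, the distribution
of a test time in $[0,\infty]$, where $\infty$ means never. Writing $S(v,t)$ for
the probability that this time exceeds $t$, we require
\[
M(t):=\int_V\bigl(1-S(v,t)\bigr)\ud v\le xt\qquad\text{for all }t\ge0 .
\]
A \emph{strategy} is a randomly chosen plan.
\end{definition}

Players choose their strategies simultaneously and observe nothing during the
contest. Given the plans and the solutions, all test times of the solutions are
drawn independently. Let $\tau_i$ be the first time at which player $i$ tests a
solution, and let $\tau=\min_i\tau_i$. The winner $W$ attains this minimum, with
ties broken uniformly at random; nobody wins if $\tau=\infty$. The payoff of
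player $i$ is $p_i=\Pr[W=i]$, and \emph{equilibrium} means Nash equilibrium. We
write $S_i$ for her plan and $S_{-i}=\prod_{j\ne i}S_j$.

Any deterministic order is a plan. \emph{Random search} is the plan
$S_i(v,t)=(1-x_it)_+$. Under the uniform prior, random search by everyone is an
equilibrium for every $n$. Indeed, the rivals' times are then independent of the
solutions, and random search attains the general lower bound
$\Pr[\tau_i>t]\ge(1-x_it)_+^n$.

We will use three simple facts.

\begin{observation}\label{obs:basic}
\leavevmode
\begin{enumerate}
\item[(a)] If $g\ge0$ is nonincreasing, then
$\int_{[0,\infty)}g\ud M\le x\int_0^\infty g(t)\ud t$ for every plan for power $x$.
\item[(b)] In an equilibrium, $\tau<\infty$ almost surely.
\item[(c)] Suppose that a profile has $\tau<\infty$ almost surely, that no plan
earns player $i$ more than $\beta_i$ against it, and that $\sum_i\beta_i=1$. Then
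it is an equilibrium with $p_i=\beta_i$.
\end{enumerate}
\end{observation}
\begin{proof}
For (a), apply $M(t)\le xt$ to the level sets of $g$. For (b), the budget is
vacuous from time $1/x_i$ on, so player $i$ could test all her omitted candidates
at that time and also win whenever $\tau=\infty$. For (c), we have $p_i\le\beta_i$,
and both sides sum to $1$.
\end{proof}

\section{The Single-Solution Case}\label{sec:single}

Throughout this section $n=1$.

\subsection{Warmup: two equal players}

The following schedule is the continuous form of the two-searcher algorithm of
\citet{fraigniaud2019}. The function $K(\lambda)=\int_V(1-\lambda/w(v))_+\ud v$ is
continuous, decreases from $1$ to $0$, and is strictly decreasing while positive.
For $0<y\le1$, define $\ell(y)$ by $K(\ell(y))=y$, and set $\ell(y)=0$ for $y>1$.
Put
\[
R(v,y)=\min\{1,\ell(y)/w(v)\},\qquad R(v,0)=1 .
\]
For almost every $v$, $R(v,\cdot)$ decreases continuously from $1$ to $R(v,1)=0$.
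Moreover,
\begin{equation}\label{eq:R}
\int_V\bigl(1-R(v,y)\bigr)\ud v=\min\{y,1\},\qquad
w(v)R(v,y)\le\ell(y),\qquad
\int_0^\infty\ell(y)\ud y=\frac12 .
\end{equation}
The last identity holds because $\int\ell=\int K=\int_Vw/2$. Under the uniform
prior, $R(v,y)=(1-y)_+$.

\begin{lemma}\label{lem:guard}
Suppose that every candidate $v$ is searched according to $R(v,ct)$ by at least one
rival of player $i$. Then no plan earns her more than $x_i/(2c)$.
\end{lemma}
\begin{proof}
A test of $v$ at time $t$ can win only if $v$ is the solution and that rival has not
tested it earlier. By \eqref{eq:R} and Observation~\ref{obs:basic}(a), her payoff is
at most $\int\ell(ct)\ud M_i(t)\le x_i/(2c)$.
\end{proof}

In particular, two players of power $1/2$ who both use $R(v,t/2)$ are in
equilibrium. We now run many such duels side by side.

\subsection{$m$ players and the majority threshold}

\begin{theorem}[Majority threshold]\label{thm:threshold}
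Let $n=1$ and let the prior be arbitrary.
\begin{enumerate}
\item[(a)] If $x_m\le1/2$, there is an equilibrium with $p_i=x_i$ for all $i$.
\item[(b)] If $x_m>1/2$, the minimum of $p_m$ over all equilibria is
$(3x_m-1)/(2x_m)$, which exceeds $x_m$. It is attained by an equilibrium with
$p_j=x_j/(2x_m)$ for all $j<m$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:wrap}
If $x_m\le1/2$, the labels can be partitioned into sets $L_{ij}$, one for each
unordered pair of distinct players, so that $\sum_{j\ne i}|L_{ij}|=2x_i$ for every
$i$.
\end{lemma}
\begin{proof}
Cut $[0,2)$ into half-open intervals of lengths $2x_1,\dots,2x_m$, one per player.
Give the label $z\in[0,1)$ to the owners of the points $z$ and $z+1$. They are
distinct because no interval is longer than $1$.
\end{proof}

The \emph{territory} of player $i$ consists of the candidates with labels in
$\bigcup_jL_{ij}$. In \emph{paired search}, each player uses $R(v,t/2)$ on her
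territory and tests nothing else. Under the uniform prior, she simply searches her
territory in random order.

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
(a) In paired search, player $i$ has tested mass $2x_i\cdot t/2=x_it$ by time
$t\le2$, so her plan is feasible. The solution is found by time $2$. Every
candidate has two searchers, so Lemma~\ref{lem:guard} applies to every player with
$c=1/2$. Now use Observation~\ref{obs:basic}(c) with $\beta_i=x_i$.

(b) Write $x=x_m$ and $q=(1-x)/x<1$. If player $m$ uses $R(v,xt)$ on all of $V$, the
solution is surely found, and by Lemma~\ref{lem:guard} each rival $j$ gets at most
$x_j/(2x)$. Hence in every equilibrium
\[
p_m\ge1-\frac q2=\frac{3x-1}{2x}=x+\frac{(2x-1)(1-x)}{2x}>x .
\]
To attain the bound, let player $m$ use this plan, and divide the labels among the
other players, giving measure $x_j/(1-x)$ to player $j$. On her part, $j$ uses
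$S_j(v,t)=1-q+qR(v,xt)$, and she tests nothing else. By time $t$ she has tested mass
at most $\frac{x_j}{1-x}\,qxt=x_jt$. Against these plans, player $m$ earns at most
\[
1-q+q\int\ell(xt)\ud M_m(t)\le1-q/2 .
\]
This bound and the bounds $x_j/(2x)$ sum to $1$, so
Observation~\ref{obs:basic}(c) applies.
\end{proof}

\subsection{Reversing the Matthew effect}

In paired search under the uniform prior, a player is indifferent about the order
within her territory. She may therefore hurry through the part she shares with one
partner and delay the part she shares with another. This moves winning probability
between the two partners. The transfer is limited by the threat that the injured
partner moves into the delayed part.

\begin{theorem}[Reversal]\label{thm:reverse}
Let $n=1$, let the prior be uniform, and let $x_m\le1/2$. Let $a\ne b$ be players
with $x_a+x_b\le1/2$, and put $\theta=x_a/(x_a+x_b)$. There is an equilibrium with
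\[
e_a=\frac{2(1-\theta+\theta\ln\theta)}{(1-\theta)^2}>1,\qquad
e_b=\frac{1-\theta e_a}{1-\theta}<1,\qquad
e_j=1\quad(j\ne a,b).
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:wrap} with $a$ and $b$ merged into one player. Split each label
set of the merged player between $a$ and $b$ in the ratio $\theta:(1-\theta)$. Every
player $i$ now has a territory of measure $2x_i$, and those of $a$ and $b$ are
disjoint.

For $t\in[0,2]$, write $u=1-t/2$ and define
\[
\lambda_a=\frac{u}{\theta+(1-\theta)u},\qquad
\lambda_b=u\lambda_a,\qquad
\lambda_j=u\quad(j\ne a,b).
\]
These functions decrease continuously from $1$ to $0$; extend them by $0$. They
satisfy
\begin{equation}\label{eq:tilt}
\theta\lambda_a+(1-\theta)\lambda_b=u,\qquad
u^2\le\lambda_b\le u\le\lambda_a .
\end{equation}
On the candidates shared by $i$ and $j$, let $S_i=\lambda_j$ and $S_j=\lambda_i$, and
let nobody else search. The average of $S_i$ over the territory of $i$ is $u$. This
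is immediate for $a$ and $b$, and follows from the identity in \eqref{eq:tilt} for
the others. So $M_i(t)=2x_i(1-u)=x_it$, and the plans are feasible.

Fix a player $k$. On her territory, $S_{-k}=\lambda_k$. Elsewhere $S_{-k}$ is one of
$u^2$, $u\lambda_a$ and $u\lambda_b$, and each of these is at most
$\lambda_b\le\lambda_k$. By Observation~\ref{obs:basic}(a), no plan earns her more
than $\beta_k=x_k\int_0^2\lambda_k\ud t$. Since $\sum_kx_k\lambda_k=u$, these bounds
sum to $1$. By Observation~\ref{obs:basic}(c), we have an equilibrium with
$e_k=\int_0^2\lambda_k\ud t$. Integration gives the stated values, and the strict
inequalities follow from $\lambda_b<u<\lambda_a$ on $(0,2)$.
\end{proof}

If $x_1+x_m\le1/2$, we may take $a=1$ and $b=m$. The smallest player is then the most
efficient and the largest is the least efficient, as in the last row of
Table~\ref{tab:example}.

\section{Imitation Incentives}\label{sec:imitation}

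Equilibria can thus favor either the large or the small players. In this section we
bound how far they can go. The number of solutions is arbitrary, and strategies
may be random plans.

\begin{theorem}[Half to twice the share]\label{thm:two}
For any $n$ and any prior, every equilibrium satisfies
\[
e_i\ge\tfrac12\qquad\text{and}\qquad e_i\le e_j+e_k
\qquad\text{for all $i$ and all $j\ne k$.}
\]
If $n=1$, or the prior is uniform, or $x_m\le1/2$, then also $e_i\le2$ for all $i$.
Neither $1/2$ nor $2$ can be improved, even for $n=1$ and the uniform prior.
\end{theorem}

The proof needs two lemmas. The first says what a player could earn by diverting a
little power to another strategy.

\begin{lemma}\label{lem:imitate}
Fix an equilibrium and an auxiliary strategy for power $y>0$. Run the latter on the
same solutions, with independent randomness, and let $\tau'$ be the first time at
which it tests a solution. Then for every player $k$,
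\[
y\,e_k\ge\Pr[\tau'\le\tau,\ W\ne k].
\]
\end{lemma}
\begin{proof}
Take small $\eps,\delta>0$ and put $q=\eps(1-\delta)x_k/y$. Player $k$ deviates as
follows. She drops each of her own tests independently with probability $\eps$. She
also runs the auxiliary strategy with all times multiplied by $1-\delta$, keeping
each of its tests independently with probability $q$. A candidate with two test
times is tested at the earlier one. The mass tested by time $t$ is at most
$(1-\eps)x_kt+qyt/(1-\delta)=x_kt$, so the deviation is feasible.

If $W=k$, she still wins when her winning test is kept. If $W\ne k$ and
$\tau'\le\tau$, she wins when the first auxiliary test of a solution is kept, because
$\tau'>0$ and $\tau<\infty$ almost surely. The equilibrium condition gives
\[
p_k\ge(1-\eps)p_k+q\Pr[\tau'\le\tau,\ W\ne k].
\]
Rearrange and let $\delta\to0$.
\end{proof}

\begin{lemma}\label{lem:majority}
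If $x_m>1/2$, and either $n=1$ or the prior is uniform, then $p_m>x_m$ in every
equilibrium.
\end{lemma}
\begin{proof}
The case $n=1$ is in Theorem~\ref{thm:threshold}(b). Under the uniform prior, let
player $m$ use random search, and put $q=(1-x_m)/x_m<1$. Then $\tau_m$ is independent
of her rivals' times. They have found nothing by time $t\le1/x_m$ with probability at
least $(1-(1-x_m)t)^n$. Since $1-qz>(1-z)^q$ for $0<z<1$, she earns at least
\[
\int_0^1n(1-z)^{n-1}(1-qz)^n\ud z>\int_0^1n(1-z)^{n-1+nq}\ud z=\frac1{1+q}=x_m .
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Lower bound.} Let the auxiliary strategy be the union of independent copies of
the strategies of all rivals of $i$, so that $y=1-x_i$. Given the solutions, $\tau'$
and $O=\min_{l\ne i}\tau_l$ are independent and identically distributed. Hence
$\Pr[\tau'\le O]\ge1/2$. As $\tau=O$ when $W\ne i$, Lemma~\ref{lem:imitate} gives
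$(1-x_i)e_i\ge1/2-p_i$, that is, $e_i\ge1/2$.

\emph{Triangle inequality.} We may assume that $i\notin\{j,k\}$. Let the auxiliary
strategy be a copy of that of player $i$. Add the inequalities of
Lemma~\ref{lem:imitate} for $j$ and $k$. At least one of these two players always
loses, and both lose when $W=i$. Therefore
\[
x_i(e_j+e_k)\ge\Pr[\tau'\le\tau]+\Pr[W=i,\ \tau'\le\tau_i].
\]
Exchanging $\tau'$ and $\tau_i$ preserves the joint law of $(\tau',\tau_i,O)$, so
\[
\Pr[\tau'\le\tau]=\Pr\bigl[\tau_i\le\min\{\tau',O\}\bigr]\ge\Pr[W=i,\ \tau_i\le\tau'].
\]
Together these give $x_i(e_j+e_k)\ge p_i$.

\emph{Upper bound.} If $x_m\le1/2$, average the triangle inequality with the weights
of Lemma~\ref{lem:wrap}:
\[
e_i\le\sum_{j<k}|L_{jk}|(e_j+e_k)=\sum_j2x_je_j=2 .
\]
If $x_m>1/2$, average $e_i\le e_m+e_k$ over $k<m$ with weights $x_k/(1-x_m)$:
\[
e_i\le\frac{p_m}{x_m}+\frac{1-p_m}{1-x_m}.
\]
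The right side decreases in $p_m$ and equals $2$ at $p_m=x_m$, so
Lemma~\ref{lem:majority} gives $e_i\le2$.

\emph{Sharpness.} In Theorem~\ref{thm:threshold}(b), $e_1\to1/2$ as $x_m\to1$. In
Theorem~\ref{thm:reverse} with powers $(\theta/2,(1-\theta)/2,1/2)$, $a=1$ and $b=2$,
the efficiencies tend to $(2,1,1)$ as $\theta\to0$.
\end{proof}

\section{The Multiple-Solution Case}\label{sec:multi}

From now on $n\ge2$ and the prior is uniform. By Lemma~\ref{lem:majority}, a majority
still rules out a proportional equilibrium. Without a majority, paired search
survives approximately.

\begin{theorem}\label{thm:approx}
Let $n\ge2$, let the prior be uniform, and let $x_m\le1/2$. Under paired search
$p_i=x_i$ for all $i$, and no deviation earns player $i$ more than $x_i+x_i^3/n$.
\end{theorem}

The proof is a calculation, given in Section~\ref{sec:proof}. Exact equilibria behave
very differently.

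\subsection{Uniqueness of random search}

For a profile of plans, let $U(t)=\int_V\prod_iS_i(v,t)\ud v$ be the mass that nobody
has tested by time $t$, and let $T=\inf\{t:U(t)=0\}$. The contest is over by time $T$.

\begin{definition}[Smooth profile]
A profile of nonrandom plans is \emph{smooth} if there are bounded measurable
functions $f_i\ge0$ on $V\times[0,T)$, continuous in $t$, such that for all $t<T$,
\[
S_i(v,t)=1-\int_0^tf_i(v,t')\ud t'\qquad\text{and}\qquad\int_Vf_i(v,t)\ud v=x_i .
\]
\end{definition}

No continuity in $v$ is required, so territories may have sharp borders. Random search
is smooth. Under the uniform prior, so is every equilibrium constructed in
Section~\ref{sec:single}.

\begin{theorem}[Uniqueness]\label{thm:rigid}
Let $n\ge2$ and $m\ge3$, and let the prior be uniform. In every smooth equilibrium,
$T=1/x_m$ and $S_i(v,t)=1-x_it$ for all $i$, all $t<T$ and almost all $v$.
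\end{theorem}

In such an equilibrium $e_i=n\int_0^TU(t)^n/(1-x_it)\ud t$, which increases strictly
with $x_i$. This is the Matthew effect of \citet{zeng2019}. For $m=2$, every
equilibrium has the payoffs of random search, because each player can guarantee her
payoff by searching randomly.

Fix a smooth equilibrium. Since $x_mt=M_m(t)\le1$ for $t<T$, we have $T\le1/x_m$. The
budgets are tight before $T$, so no positive mass is tested exactly at $T$. Thus
$S_i(v,\cdot)$ is continuous on $[0,T]$ for almost every $v$, and $U$ decreases
continuously to $U(T)=0$. For $t<T$, define
\[
\rho_i(t)=\int_Vf_i(v,t)S_{-i}(v,t)\ud v,\qquad
H_i=\sum_{j\ne i}\rho_j,\qquad
\Lambda_i=\rho_i/x_i .
\]
Here $\rho_i$ is the rate at which player $i$ tests candidates that nobody has tested
before. These functions are bounded and continuous, $\Lambda_i(0)=1$, and
$U'=-(\rho_i+H_i)$. We say that $i$ \emph{exhausts} $v$ if $S_i(v,t)=0$ for some $t<T$.

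\begin{lemma}\label{lem:level}
Each $\Lambda_i$ is positive, nonincreasing and continuously differentiable on $(0,T)$,
with bounded derivative. For almost every $v$, we have $S_{-i}(v,t)=\Lambda_i(t)$ at
all $t\in(0,T)$ with $f_i(v,t)>0$.
\end{lemma}

\begin{lemma}\label{lem:preempt}
For almost every $v$ that player $i$ does not exhaust,
\[
\int_0^TU(t)^{n-2}\rho_i(t)\bigl(S_{-i}(v,t)-\Lambda_i(t)\bigr)\ud t\ge0 .
\]
If $\int_0^TH_i/U=\infty$, then $S_{-i}(v,\cdot)=\Lambda_i$ on $[0,T)$ for almost every
such $v$.
\end{lemma}

\paragraph{Proof idea of the lemmas}
The rate at which a player's rivals win is a product of $n$ linear functions of her
plan. Such a product is log-concave, so at an interior minimum its factors must be
constant. This second-order condition gives Lemma~\ref{lem:level}: the candidates she
is testing at any moment have all been searched equally hard by her rivals.
Lemma~\ref{lem:preempt} is a first-order condition. If the rivals will search $v$
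harder than the candidates she tests, she should test $v$ at the start, while it is
still fresh. If they will search it less, she should test it later. We prove both
lemmas in Section~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:rigid}]
Discard the null sets of the two lemmas. For $i\ne j$ we have $H_i+H_j\ge-U'$, and
$\int_0^T(-U'/U)=\infty$. So there is a player $k$ such that $\int_0^TH_i/U=\infty$ for
all $i\ne k$.

We first show that nobody exhausts any candidate. Suppose that $S_i(v,\cdot)$ first
vanishes at $t_i<T$. Then $f_i(v,t)>0$ at times arbitrarily close to $t_i$, so
Lemma~\ref{lem:level} gives $S_{-i}(v,t_i)=\Lambda_i(t_i)>0$. If two players exhausted
$v$, this would fail for the later one. Hence only $i$ exhausts $v$. Since $m\ge3$,
there is a player $j\notin\{i,k\}$, and Lemma~\ref{lem:preempt} gives
$S_{-j}(v,t_i)=\Lambda_j(t_i)>0$. This contradicts $S_i(v,t_i)=0$.

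Consequently $S_{-i}=\Lambda_i$ for all $i\ne k$. Put $Q=\prod_iS_i$ and
$C=\prod_{i\ne k}\Lambda_i$. Then $S_i=Q/\Lambda_i$ for $i\ne k$, so
$S_{-k}=Q^{m-1}/C$, and
\begin{equation}\label{eq:Sk}
S_k=\frac{Q}{S_{-k}}=C^{\frac1{m-1}}\,S_{-k}^{-\frac{m-2}{m-1}} .
\end{equation}
Let $\sigma(t)$ be the right side of \eqref{eq:Sk} with $\Lambda_k$ in place of
$S_{-k}$. By Lemma~\ref{lem:level}, $S_k(v,t)=\sigma(t)$ on the open set of times at
which $f_k(v,t)>0$, and therefore $f_k(v,t)=-\sigma'(t)$ there. As $\int_Vf_k=x_k$, it
follows that $-\sigma'\ge x_k$ on $(0,T)$. In particular $\sigma<\sigma(0)=1$ there.

The continuous function $f_k(v,\cdot)$ thus takes values in $\{0\}\cup[x_k,\infty)$. It
is either positive throughout $(0,T)$ or zero throughout. In the second case
$S_k(v,\cdot)=1>\sigma$, so \eqref{eq:Sk} gives $S_{-k}(v,\cdot)<\Lambda_k$ on $(0,T)$,
contradicting Lemma~\ref{lem:preempt}. Hence $S_k=\sigma$ and $S_{-k}=\Lambda_k$ for
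almost every $v$. So $Q$, and with it every $S_i$, does not depend on $v$. The tight
budgets now give $S_i=1-x_it$ and $T=1/x_m$.
\end{proof}

\section{Missing Proofs}\label{sec:proof}

Suppose that the rivals of player $i$ use their plans from a smooth profile. Write
$S=S_{-i}$ and $h=-\partial_tS$, which is bounded and continuous in $t$. If $i$ uses a
plan $\tilde s$, the probability that a rival wins before time $T$ is
\begin{equation}\label{eq:J}
J(\tilde s)=\int_0^Tn\Bigl(\int_V\tilde s\,h\ud v\Bigr)
\Bigl(\int_V\tilde s\,S\ud v\Bigr)^{n-1}\ud t .
\end{equation}
Indeed, one of the $n$ solutions must be first tested by a rival at time $t$, while the
others are still untested. For $\tilde s=S_i$, the two inner integrals are $H_i$ and
$U$, and $J(S_i)=1-p_i$. In a smooth equilibrium, every plan $\tilde s$ that is
continuous on $[0,T]$ therefore satisfies
\begin{equation}\label{eq:NE}
J(\tilde s)+\Bigl(\int_V\tilde s(v,T)S(v,T)\ud v\Bigr)^n\ge J(S_i),
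\end{equation}
where the second term is the probability that the contest is undecided at time $T$.

\begin{lemma}\label{lem:dense}
In a smooth equilibrium, each $\rho_i$ is positive on a dense subset of $(0,T)$.
\end{lemma}
\begin{proof}
Suppose that $\rho_i=0$ on $(t_1,t_2)$, where $t_1<t_2<T$. The tests of player $i$ in
this interval almost surely repeat earlier tests, so she can drop them without changing
the winner. With the freed budget, she gives each candidate, with probability
$x_i(t_2-t_1)$, an extra test at an independent uniform time in $(t_1,t_2)$. This is
strictly profitable unless $\Pr[\tau>t_2,\ W\ne i]=0$.

So $i$ almost surely wins when $\tau>t_2$. Then any $j\ne i$ has $\rho_j=0$ on
$(t_2,T)$. Choose $t_3\in(t_2,T)$. The same deviation on $(t_2,t_3)$ is profitable for
$j$, since $\Pr[\tau>t_3,\ W\ne j]=U(t_3)^n>0$. This is a contradiction.
\end{proof}

In the next two proofs we fix $i$ and write $s,f,x,\rho,H,\Lambda$ for
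$S_i,f_i,x_i,\rho_i,H_i,\Lambda_i$.

\begin{proof}[Proof of Lemma~\ref{lem:level}]
Fix $t_0\in(0,T)$. For small $\delta>0$, let $I=(t_0-\delta,t_0+\delta)$ and
\[
A_\delta=\{v: f(v,t)\ge\delta\text{ for all }t\in I\}.
\]
By continuity, these sets increase to $\{v:f(v,t_0)>0\}$ as $\delta\downarrow0$.

Let $\psi(v)$ be bounded, vanish outside $A_\delta$, and have integral $0$. Let
$\varphi(t)$ be continuously differentiable with compact support in $I$. For small $\eps$
of either sign, $s+\eps\varphi\psi$ is nonincreasing in $t$, equals $s$ outside $I$, and
uses the same budget. So it is a plan. Put $\alpha(t)=\int_V\psi h$ and
$\beta(t)=\int_V\psi S$. By \eqref{eq:NE}, the polynomial
\[
F(\eps)=\int_0^Tn(H+\eps\varphi\alpha)(U+\eps\varphi\beta)^{n-1}\ud t
\]
has a local minimum at $0$. Since $F'(0)=0$ for every $\varphi$, we get
$\alpha U=-(n-1)H\beta$ on $I$. Hence
\begin{align*}
F''(0)&=n(n-1)\int_I\varphi^2U^{n-3}\bigl(2\alpha\beta U+(n-2)H\beta^2\bigr)\ud t\\
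&=-n^2(n-1)\int_I\varphi^2U^{n-3}H\beta^2\ud t .
\end{align*}
As $n\ge2$ and $F''(0)\ge0$, this forces $H\beta^2=0$ on $I$. By Lemma~\ref{lem:dense}
and continuity, $\beta=0$ on $I$. Since $\psi$ was arbitrary, $S(\cdot,t_0)$ is almost
everywhere constant on $A_\delta$, and hence on $\{v:f(v,t_0)>0\}$. By the definition of
$\rho$, the constant is $\Lambda(t_0)$.

This holds for every $t_0$. So if $|A_\delta|>0$, then for all $t\in I$, $\Lambda(t)$ is
the average of $S(\cdot,t)$ over $A_\delta$. Thus $\Lambda$ is continuously
differentiable, with $0\le-\Lambda'\le\sup h$. Being nonincreasing and positive on a
dense set, it is positive on $(0,T)$.

Finally, outside one null set of candidates, $S(v,t)=\Lambda(t)$ at all rational $t$ with
$f(v,t)>0$. Continuity extends this to all $t$ with $f(v,t)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:preempt}]
Define
\[
g=hU^{n-1}+(n-1)HU^{n-2}S,\qquad
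g^*=-\Lambda'U^{n-1}+(n-1)HU^{n-2}\Lambda .
\]
By \eqref{eq:J}, for bounded $\eta$ tending to zero uniformly,
\begin{equation}\label{eq:lin}
J(s+\eta)=J(s)+n\int_0^T\!\!\int_V\eta\,g\ud v\ud t+O(\|\eta\|_\infty^2).
\end{equation}
By Lemma~\ref{lem:level}, $g(v,t)=g^*(t)$ on the open set of times at which $f(v,t)>0$.
Hence $\int_Vfg\ud v=xg^*$.

\emph{Step 1: a deviation.} Take a measurable set $B\subseteq V$ and a nonincreasing
Lipschitz function $\zeta:[0,T]\to[0,1]$ with $\zeta(0)=1$. For small $\eps>0$, put
$\hat s=s+\eps\one_B(\zeta-s)$. By time $t$ this schedule tests mass $xt+\eps c(t)$,
where $c(t)=\int_B(s(v,t)-\zeta(t))\ud v$ is Lipschitz and $c(0)=0$. We restore the
budget by changing the clock. Let
\[
\kappa_\eps(t)=\max\{t'\in[0,T]: xt'+\eps c(t')\le xt\},\qquad
s_\eps(v,t)=\hat s(v,\kappa_\eps(t)).
\]
For small $\eps$, $\kappa_\eps$ is continuous and nondecreasing, so $s_\eps$ is a plan.
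We have $\kappa_\eps(t)-t=O(\eps)$ uniformly on $[0,T]$, and
$(\kappa_\eps(t)-t)/\eps\to-c(t)/x$ for each $t<T$. Thus $(s_\eps-s)/\eps$ is uniformly
bounded on $[0,T]$, and for $t<T$ it converges to $\one_B(\zeta-s)+fc/x$.

The second term of \eqref{eq:NE} is $O(\eps^n)=o(\eps)$. So \eqref{eq:NE},
\eqref{eq:lin} and dominated convergence give
\[
0\le\int_0^T\!\!\int_B(\zeta-s)g\ud v\ud t+\int_0^Tc\,g^*\ud t
=\int_B\int_0^T(\zeta-s)(g-g^*)\ud t\ud v .
\]

Put $\Gamma_v(t)=\int_0^t(g(v,\cdot)-g^*)$, a continuous function on $[0,T]$. Let $X_v$
be the minimum of $T$ and the time at which $i$ tests $v$. Then
$\int_0^Ts(g-g^*)\ud t=\E\,\Gamma_v(X_v)$. Let $\zeta$ approximate $\one_{[0,t)}$ for
rational $t$. Since $B$ is arbitrary and $\Gamma_v$ is continuous, almost every $v$
satisfies
\[
\E\,\Gamma_v(X_v)\le\Gamma_v(t)\qquad\text{for all }t\in[0,T].
\]
So every point in the support of $X_v$ minimizes $\Gamma_v$. If $i$ does not exhaust $v$,
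then $T$ is such a point.

\emph{Step 2: the integral inequality.} Fix such a $v$. Put $D=S(v,\cdot)-\Lambda$ and
$r=(n-1)U^{n-2}\rho$. Using $U'=-(\rho+H)$, we find $g-g^*=-(U^{n-1}D)'-rD$. Since
$D(0)=0$,
\[
\Gamma_v(t)=-U(t)^{n-1}D(t)-\int_0^trD .
\]
Because $U(T)=0$, the inequality $\Gamma_v(T)\le\Gamma_v(t)$ becomes
\begin{equation}\label{eq:gron}
U(t)^{n-1}D(t)\le G(t):=\int_t^TrD .
\end{equation}
At $t=0$ this says $G(0)\ge0$, which is the first claim.

For the second claim, let $P(t)=\exp\bigl((n-1)\int_0^t\rho/U\bigr)$. By \eqref{eq:gron},
\[
(PG)'=(n-1)P\,\frac{\rho}{U}\,\bigl(G-U^{n-1}D\bigr)\ge0 .
\]
Also $|G|\le U^{n-1}$, because $|D|\le1$ and $\rho\le-U'$. Therefore
\[
|P(t)G(t)|\le P(t)U(t)^{n-1}=\exp\Bigl(-(n-1)\int_0^tH/U\Bigr).
\]
If $\int_0^TH/U=\infty$, then $PG$ starts nonnegative, is nondecreasing, and tends to $0$
as $t\to T$. So $G\equiv0$, and $r>0$ gives $D\equiv0$.
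\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Write $x=x_i$ and $u=1-t/2$; here $T=2$. On the territory of $i$, which has measure $2x$,
we have $S=u$ and $h=1/2$. Outside it, $S=u^2$ and $h=u$.

It suffices to consider a deviation to a single plan $\tilde s$. Let $y(t)$ be the mass
it tests outside the territory by time $t$. Then $y$ is nondecreasing and
$y\le xt=2x(1-u)$. The mass that $\tilde s$ leaves untested is $1-2x-y$ outside the
territory and at least $2xu+y$ inside. Hence
\[
\int_V\tilde sS\ge u^2\Bigl(1+\frac{y(1-u)}u\Bigr),\qquad
\int_V\tilde sh\ge(1-x)u-y\bigl(u-\tfrac12\bigr)\ge0 .
\]
For her plan in paired search, $y=0$ and both lower bounds are attained. Then
\eqref{eq:J} gives $J=1-x$, so $p_i=x$.

In general,
\[
\frac{y(u-1/2)}u\le x\Bigl(3-2u-\frac1u\Bigr)_+\le(3-2\sqrt2)\,x\le\frac x5 .
\]
Put $c=6x/5\le3/5$. Applying Bernoulli's inequality to the $(n-1)$-th power, we see that
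the integrand of \eqref{eq:J} is at least $n(1-x)u^{2n-1}-y\,\omega$, where
\[
\omega=nu^{2n-2}\Bigl(u-\tfrac12-(n-1)(1-c)(1-u)\Bigr).
\]
The gain from deviating is therefore at most
$\int_0^2y\,\omega\ud t=\int_{[0,2]}\Omega\ud y$, where
\[
\Omega(t)=\int_t^2\omega
=u^{2n-1}\Bigl(\frac{c(n-1)}{2n-1}-\bigl(n-c(n-1)\bigr)\frac t2\Bigr)
\le\frac12\bigl(c-n(1-c)t\bigr)_+ .
\]
The last function is nonincreasing and $y(t)\le xt$. By Observation~\ref{obs:basic}(a),
the gain is at most
\[
\frac{xc^2}{4n(1-c)}\le\frac{9x^3}{10n}.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem[Baye et~al.(1996)]{baye1996}
M.~R. Baye, D.~Kovenock, and C.~G. de~Vries.
The all-pay auction with complete information.
\emph{Economic Theory}, 8:291--305, 1996.

\bibitem[Fershtman and Rubinstein(1997)]{fershtman1997}
C.~Fershtman and A.~Rubinstein.
A simple model of equilibrium in search procedures.
\emph{Journal of Economic Theory}, 72:432--441, 1997.

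\bibitem[Fraigniaud et~al.(2019)]{fraigniaud2019}
P.~Fraigniaud, A.~Korman, and Y.~Rodeh.
Parallel Bayesian search with no coordination.
\emph{Journal of the ACM}, 66(3), 2019.

\bibitem[Hart(2008)]{hart2008}
S.~Hart.
Discrete Colonel Blotto and General Lotto games.
\emph{International Journal of Game Theory}, 36:441--460, 2008.

\bibitem[Immorlica et~al.(2011)]{immorlica2011}
N.~Immorlica, A.~T. Kalai, B.~Lucier, A.~Moitra, A.~Postlewaite, and M.~Tennenholtz.
Dueling algorithms.
In \emph{STOC}, 2011. arXiv:1101.2883.

\bibitem[Korman and Rodeh(2019)]{korman2019}
A.~Korman and Y.~Rodeh.
Multi-round cooperative search games with multiple players.
In \emph{ICALP}, 2019. arXiv:1811.01270.

\bibitem[Liu et~al.(2024)]{liu2024}
Y.~Liu, B.~Ni, W.~Shen, Z.~Wang, and J.~Zhang.
Multiplayer General Lotto game.
arXiv:2401.14613, 2024.

\bibitem[Matros and Smirnov(2016)]{matros2016}
A.~Matros and V.~Smirnov.
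Duplicative search.
\emph{Games and Economic Behavior}, 99:1--22, 2016.

\bibitem[McNaughton(1959)]{mcnaughton1959}
R.~McNaughton.
Scheduling with deadlines and loss functions.
\emph{Management Science}, 6:1--12, 1959.

\bibitem[Sahuguet and Persico(2006)]{sahuguet2006}
N.~Sahuguet and N.~Persico.
Campaign spending regulation in a model of redistributive politics.
\emph{Economic Theory}, 28:95--124, 2006.

\bibitem[Zeng and Zuo(2019)]{zeng2019}
Y.~Zeng and S.~Zuo.
The Matthew effect in computation contests: High difficulty may lead to 51\% dominance.
arXiv:1902.09089, 2019.

\end{thebibliography}
\end{document}
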